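# Exponential Stability of Second-Order Linear 1-D PDE Systems with Polynomial Data Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems of PDEs on the unit interval with polynomial coefficients, two-point boundary conditions and rational data. We prove that no algorithm decides their exponential stability in $\mathcal L_2$. Among well-posed systems the problem is $\Sigma^0_2$-complete, so it is strictly harder than the halting problem. Hardness holds for one fixed, very large system of second order in space, whose second-order coefficients vanish at the endpoints. Only the boundary matrix varies, and every instance is dissipative and asymptotically stable. Consequently, no computable hierarchy of semi-definite programs is both sound and complete for this class, and the growth bound cannot be computed to within any fixed additive error.

## I. INTRODUCTION

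Stability of a linear ordinary differential equation is decided by a single Semi-Definite Program (SDP). A substantial literature seeks a counterpart for linear Partial Differential Equations (PDEs). Gahlawat and Valmorbida [1], extending [2], gave a hierarchy of SDPs for one-dimensional systems of arbitrary order with polynomial data. On parabolic, hyperbolic and beam examples, all of order at most two, it reaches 99.9% of the stability margin. The partial integral equation framework [3]–[5] provides related tests for stability and well-posedness. These conditions are sufficient, and their accuracy suggests that some version of them might also be necessary. We show that, on the class considered in [1], no version can be.

Undecidability of stability is known for switched linear systems [6], [7] and for polynomial vector fields [8], [9]. For linear PDEs in many space variables it follows at once from Hilbert's tenth problem, by considering $\partial_tw=-P(-i\nabla)^2w$ on a torus. The systems of [1] have no switching, no nonlinearity and one space variable, so frequency is the only unbounded parameter available. Diophantine approximation is known to govern the high-frequency behavior of string networks [10]. However, the classical encodings of Diophantine equations in one real variable [11], [12] use nested sines, which the transfer functions of such networks do not provide.

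### A. Contribution

We determine the exact degree of unsolvability of the stability problem for well-posed systems in the class of [1]. For every $\Sigma^0_2$ set $\mathcal S\subset\mathbb N$ we construct a second-order system and a computable sequence of boundary matrices $F_\lambda$ such that the $\lambda$-th problem is exponentially stable if and only if $\lambda\in\mathcal S$. The leading coefficient vanishes at $x=0$ and $x=1$. This is allowed in [1], and our proof depends on it.

The degeneracy produces waves whose phases grow like $\omega^{3/4}$ and $\omega^{5/6}$ in the frequency $\omega$. When enough of these waves resonate, they single out two elements of a number field. The boundary conditions then damp the motion unless the two elements encode a solution of a Diophantine equation.

Several ideas are borrowed. Defining multiplication through heights on an elliptic curve is due to Garcia-Fritz, Pasten and Vidaux [13]; we need a version that tolerates unbounded errors. Our interconnection imitates uncomputation [14] and linear combinations of unitaries [15]. The high-frequency analysis uses Levinson's method with a Harris–Lutz transformation [16].

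### B. Outline

Section II states the problem and bounds its complexity from above. Section III introduces the elementary PDE, and Section IV assembles copies of it into networks. Section V contains the number theory, and Section VI the main result. Three technical lemmas are proved in the Appendix.

### C. Notation

We write $\mathcal L_2$ and $\mathcal H^\alpha$ for the Lebesgue and Sobolev spaces on $[0,1]$, complexified when resolvents are used. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the system but not on the frequency. We abbreviate "recursively enumerable" to r.e. A set is $\Sigma^0_2$ if it has the form $\{\lambda:\exists i\,\forall j\ \mathrm{Rel}(\lambda,i,j)\}$ with $\mathrm{Rel}$ decidable. It is $\Sigma^0_2$-complete if, in addition, every such set reduces to it by a computable map. Complete sets exist, and neither they nor their complements are r.e. [17].

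## II. PROBLEM STATEMENT

The class of [1], with rational data, consists of the systems

$$\partial_tw=\sum_{j=0}^{\alpha}A_j(x)\,\partial_x^jw,\qquad w(\cdot,t)\in\mathcal B=\{w\in\mathcal H^\alpha([0,1];\mathbb R^\beta):Fw^b=0\}.\tag{1}$$

Here $A_j\in\mathbb Q^{\beta\times\beta}[x]$, $F\in\mathbb Q^{\beta\alpha\times2\beta\alpha}$, and $w^b$ lists the values of $w,\dots,\partial_x^{\alpha-1}w$ at both ends. Neither $A_\alpha$ nor $F$ is required to have full rank.

We call (1) *well-posed* if the operator on $\mathcal B$ has a closure $\mathcal A$ that generates a $C_0$-semigroup on $\mathcal L_2$. It is *exponentially stable* if the growth bound $\lim_{t\to\infty}t^{-1}\log\|e^{t\mathcal A}\|$ is negative. We use three standard facts about Hilbert space semigroups [18].

- **(S1)** A densely defined dissipative operator $\mathcal A$ with $1-\mathcal A$ onto generates a contraction semigroup (Lumer–Phillips).
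- **(S2)** A semigroup is exponentially stable if and only if $(s-\mathcal A)^{-1}$ exists and is uniformly bounded on $\operatorname{Re}s\ge0$. For contraction semigroups, the imaginary axis suffices (Gearhart–Prüss).
- **(S3)** If the generator of a contraction semigroup has no imaginary spectrum, every orbit tends to zero (Arendt–Batty–Lyubich–Vũ).

**Theorem 1.** *There is a $\Sigma^0_2$ condition on the data of (1) that, for well-posed systems, is equivalent to exponential stability.*

*Proof.* Consider the condition that, for some integer $j\ge1$,

$$\|w\|^2\le j^2\|(s-\mathcal A)w\|^2\qquad\text{for all }w\in\mathcal B,\ \operatorname{Re}s\ge0.\tag{2}$$

It is necessary by (S2). Conversely, (2) extends to the domain of $\mathcal A$. Each resolvent point in the half-plane is then the center of a disk of radius $1/j$ in the resolvent set. Large real $s$ are resolvent points, so the whole half-plane consists of them, and (S2) applies.

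Polynomials over $\mathbb Q(i)$ with $Fw^b=0$ are dense in $\mathcal B$ for the $\mathcal H^\alpha$ norm. Indeed, one approximates by polynomials, corrects the boundary values by Hermite interpolation, and uses the rationality of $F$. It therefore suffices to test (2) on these polynomials and on $s\in\mathbb Q(i)$. Each test compares two rational numbers. ∎

A complete SDP hierarchy would remove the universal quantifier from this description. This raises the following question.

**Problem:** Does exponential stability of (1) admit any description simpler than that of Theorem 1?

## III. DISPERSIVE LINES

Fix $p\in\{4,6\}$ and $\theta\ge1$. Put $a(x)=x^p(1-x)^p$ and $D=\theta^{-1}\partial_x$. The *line of type* $(p,\theta)$ has state $w=(v,z)$ and equation $\partial_tw=Lw$, where

$$Lw=(-DZ-av,\ -DV-az),\qquad V=v+aDv,\quad Z=z-aDz.\tag{3}$$

It behaves like a string at the ends and like a beam in the interior. We use the norm $\|w\|^2=\frac\theta2\int_0^1(|v|^2+|z|^2)\,dx$ and the domain

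$$\mathcal D=\{w:\ v,z,V,Z\in\mathcal H^1,\ v(1)=z(1)\}.$$

The input and output of the line are

$$u=\tfrac12(v+z)(0),\qquad y=\tfrac12(v+z)(1).$$

**Lemma 1.**

*(i) Every $w\in\mathcal D$ is a limit, in the graph norm of $L$, of $\mathcal H^2$ functions with the same end values. If $w\in\mathcal D$ and $Lw\in\mathcal H^1$, then $w\in\mathcal H^2$.*

*(ii) For $w\in\mathcal D$,*

$$2\operatorname{Re}\langle Lw,w\rangle=|u|^2-|y|^2-\mathfrak d(w),\qquad \mathfrak d(w)=\tfrac14|v(0)-z(0)|^2+\theta\!\int_0^1a|w|^2dx.\tag{4}$$

*(iii) Take finitely many lines, a matrix $\mathcal K$ with $\|\mathcal K\|\le1$, and $\operatorname{Re}s\ge0$. The problem $(s-L)w=g$, $u=\mathcal Ky+u^0$ has a unique solution, which depends boundedly on $g\in\mathcal L_2$ and on the vector $u^0$.*

A *network* is a finite family of lines coupled by $u=\mathcal Ky$, with $\mathcal K$ real and $\|\mathcal K\|\le1$. After padding $F$ with zero rows, it has the form (1) with $\alpha=2$ and real data. By Lemma 1, (S1) and (S3), it is well-posed and contractive, has no spectrum in $\operatorname{Re}s\ge0$, and all its orbits tend to zero.

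By Lemma 1(i), orbits starting in the dense domain of $\mathcal A^2$ remain in $\mathcal B$. For networks, our notion of stability therefore agrees with the estimate on classical solutions used in [1].

To describe a line at high frequency, define

$$\kappa(r)=\Big(\frac{2}{1+\sqrt{1+4r^2}}\Big)^{1/2},\qquad\Phi_p(\omega)=\omega\int_0^1\kappa(\omega a(x))\,dx.$$

Write the solution of $(i\omega-L)w=g$ with input $u$, and its output, as

$$w=\varphi u+\mathcal Rg,\qquad y=Su+\psi(g).\tag{5}$$

Identity (4) gives $|S|<1$.

**Lemma 2.** *As $\omega\to+\infty$, we have $\Phi_p\asymp\omega^{1-1/p}$, $\Phi_p'\asymp\omega^{-1/p}$, and*

$$S=e^{-i\theta\Phi_p(\omega)}+O(\omega^{-1/2}),\qquad\|\mathcal R\|+\|\psi\|^2\lesssim\omega^{-1/p},\qquad\|\varphi\|^2\asymp|\psi(\varphi)|\asymp\omega^{-1/p}.$$

A wave thus crosses the line in a time of order $\omega^{-1/p}$. In a closed loop, a very small loss per round trip can still produce a positive decay rate.

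## IV. NETWORKS THAT TEST ALGEBRAIC NUMBERS

Let $k$ be a power of two, and let $K\subset\mathbb R$ be generated by the square roots of the first $\log_2k$ primes. This field is totally real, and its Galois group $\mathcal G$ is abelian of order $k$. Choose a $\mathbb Q$-basis $\theta_1,\dots,\theta_k$ of $K$ whose conjugates are all at least $1$. We use the $2k$ line types $\iota=(p,\theta_j)$ and write $E_\iota=e^{-i\theta_j\Phi_p(\omega)}$.

### A. Polynomial losses

Let $f$ be a vector of polynomials over $K$ in variables $X_\iota$. Multiplying $f$ by a variable does not change $|f(E)|$, so we may write

$$f=C\,(M_1,\dots,M_N)^T$$

with nonconstant monomials $M_l$. By adding zero columns to $C$, we make $N$ a perfect square. Let $M$ be a monomial properly divisible by every $M_l$. Choose a positive integer $\rho\ge\max_{\sigma\in\mathcal G}\|\sigma C\|^2$, and put $Q=I-C^TC/\rho$.

The *chain* of a monomial is a series connection with one line of type $\iota$ for each factor $X_\iota$. We form the following loop.

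1. The output of a *head line* of type $(6,\theta_1)$, divided by $\sqrt N$, feeds each of the chains of $M_1,\dots,M_N$.
2. Their output vector, multiplied by $Q$, feeds the chains of $M/M_1,\dots,M/M_N$.
3. The sum of the outputs of these chains, divided by $\sqrt N$, feeds the head line.

Each junction is a contraction, so this is a network with coefficients in $K$. The subscript $0$ will refer to the head line.

**Lemma 3.** *If this network is not exponentially stable, then $f(E)=o(\omega^{-1/12})$ along a sequence $\omega\to+\infty$. If there is such a sequence on which also $E_0M(E)=1$, then the network is not exponentially stable.*

*Proof.* Put $\tau=\omega^{-1/6}$. The gain around the loop is

$$G=\frac{S_0}{N}\sum_{l,l'}\frac{M}{M_l}(S)\,Q_{ll'}\,M_{l'}(S),\qquad|G|<1.$$

Since $1/M_l(E)=\overline{M_l(E)}$, Lemma 2 gives

$$G=E_0M(E)\Big(1-\frac{|f(E)|^2}{N\rho}\Big)+O(\omega^{-1/2}).\tag{6}$$

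Let $(i\omega-\mathcal A)w=g$. Following (5) around the loop gives $u_0=Gu_0+O(\tau^{1/2}\|g\|)$, and every other input is $O(|u_0|+\tau^{1/2}\|g\|)$. Hence

$$\|(i\omega-\mathcal A)^{-1}\|\lesssim\tau/|1-G|.$$

The resolvent norm is continuous and even in $\omega$. If the network is not exponentially stable, (S2) therefore yields a sequence $\omega\to+\infty$ with $1-|G|=o(\tau)$. The first claim follows from (6).

On a sequence as in the second claim, (6) gives $1-G=o(\tau)$. Take $g=\varphi_0$ on the head line and $g=0$ elsewhere. Then

$$(1-G)u_0=(G/S_0)\,\psi_0(\varphi_0),$$

so $|u_0|\to\infty$ by Lemma 2. On the head line $w=\varphi_0u_0+\mathcal R_0\varphi_0$, and hence $\|w\|/\|g\|\ge|u_0|-O(\tau)$. The resolvent is unbounded. ∎

### B. From phases to conjugates

Let $\theta_j^*$ be the dual basis for the trace form, and let $\Lambda=\sum_j\mathbb Z\theta_j^*$. For $\nu,\nu'\in\Lambda$, define

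$$\mathbf c=(\sigma\nu,\sigma\nu')_{\sigma\ne1}\in\mathbb R^{2k-2},\qquad\Delta=|\mathbf c|+\Big|\frac{\Phi_4(\omega)}{2\pi}-\nu\Big|+\Big|\frac{\Phi_6(\omega)}{2\pi}-\nu'\Big|.$$

**Theorem 2.** *From finitely many homogeneous polynomials $H_i$ over $K$ of positive degree, one can compute a network over $K$ with the following property. It fails to be exponentially stable if and only if there is a sequence $(\omega,\nu,\nu')\in\mathbb R\times\Lambda^2$ with*

$$\omega\to+\infty,\qquad\Delta^{4k}=o(\omega^{-1/12}),\qquad H_i(\mathbf c)=o(\omega^{-1/12})\ \text{ for all }i.\tag{7}$$

*Given $K$, the basis and a bound on the degrees, only $Q$ depends on the $H_i$. Applying $\sigma\in\mathcal G$ to all coefficients gives the network associated with the basis $\sigma\theta_j$ and the polynomials $\sigma H_i$.*

*Proof.* For real $\phi$, write $\theta_j\phi=n_j+\varepsilon_j$ with $n_j$ a nearest integer, and put $\nu=\sum n_j\theta_j^*$. Duality gives $\sum_j\theta_j\sigma(\theta_j^*)=1$ for $\sigma=1$, and $0$ otherwise. Therefore

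$$\nu-\phi=-\sum_j\varepsilon_j\theta_j^*,\qquad\sigma\nu=-\sum_j\varepsilon_j\,\sigma\theta_j^*\quad(\sigma\ne1).\tag{8}$$

Conversely, if $\nu\in\Lambda$ and the left sides of (8) are small enough, then the integers $\operatorname{Tr}(\theta_j\nu)$ are the nearest integers to the $\theta_j\phi$.

Apply this to $\phi=\Phi_4/2\pi$ and $\phi=\Phi_6/2\pi$. We obtain $\nu,\nu'$ and $\varepsilon\in\mathbb R^{2k}$ with

$$E_\iota=e^{-2\pi i\varepsilon_\iota},\qquad\Delta\asymp|\varepsilon|,\qquad\mathbf c=B\varepsilon,$$

where the matrix $B$ over $K$ is read off from (8).

Let $\ell$ be the Taylor polynomial of $\log$ at $1$ of degree $48k$. Take as components of $f$ the polynomials $(X_\iota-1)^{4k}$ and $H_i(B\ell(X))$, with $\ell$ applied entrywise. If $\Delta^{4k}=O(\omega^{-1/12})$, then $\ell(E_\iota)=-2\pi i\varepsilon_\iota+O(\omega^{-1})$, and

$$H_i(B\ell(E))=(-2\pi i)^{\deg H_i}H_i(\mathbf c)+O(\omega^{-1}).$$

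Thus (7) is equivalent to $f(E)=o(\omega^{-1/12})$ along the sequence.

To apply Lemma 3 in both directions, it remains to arrange $E_0M(E)=1$ on a sequence satisfying (7). We have $E_0M(E)=e^{-i\Theta}$, where $\Theta=\Theta_4\Phi_4+\Theta_6\Phi_6$ with constants $\Theta_4\ge0$ and $\Theta_6>0$. The value $\Theta$ lies within $O(\Delta)$ of $2\pi\mathbb Z$, and $\Theta'\asymp\omega^{-1/6}$. A change of $\omega$ by $O(\Delta\omega^{1/6})$ therefore puts $\Theta$ in $2\pi\mathbb Z$. It changes both phases by $O(\Delta)$, so (7) still holds with the same $\nu,\nu'$.

Listing all nonconstant monomials up to a fixed degree makes everything but $Q$ independent of the $H_i$. The last assertion follows from (8), because $\mathcal G$ is abelian and $\ell$ and $\rho$ are rational. ∎

## V. DIOPHANTINE EQUATIONS WITH SMALL DENOMINATORS

Condition (7) will give rational solutions with small denominators rather than integer solutions. We first show that this is enough. The *denominator* of a rational vector is the least common denominator of its entries.

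**Theorem 3.** *Let $\mathcal S\subset\mathbb N$ be $\Sigma^0_2$. There is a computable sequence $P_\lambda\in\mathbb Z[m_1,\dots,m_d]$, with fixed $d$ and bounded degree, such that:*

*(i) $P_\lambda$ is even in $m_2$, and its rational zeros satisfy $m_2^2-2m_1^2=1$;*

*(ii) if $\lambda\notin\mathcal S$, then $P_\lambda$ has integer zeros with $|m_1|\to\infty$;*

*(iii) if $P_\lambda$ has rational zeros with $|m_1|\to\infty$ and denominator at most $|m_1|$, then $\lambda\notin\mathcal S$.*

*Proof.* Write $\mathcal S=\{\lambda:\exists i\,\forall j\ \mathrm{Rel}(\lambda,i,j)\}$. The set

$$\{(\lambda,z_1)\in\mathbb N^2:\ \forall i\le z_1\ \exists j\ \neg\mathrm{Rel}(\lambda,i,j)\}$$

is r.e. By the Davis–Putnam–Robinson–Matiyasevich theorem [19], it is the projection of the integer zero set of an integer polynomial $U(z_0,\dots,z_r)$, of degree $e$ say. Thus $\lambda\notin\mathcal S$ exactly when $U$ has integer zeros with $z_0=\lambda$ and $z_1$ unbounded.

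We describe a system of polynomial equations and inequalities. The polynomial $P_\lambda$ is obtained by expressing each inequality with four squares and summing the squares of all equations. In the rational case we always assume that the denominator $q$ is at most $|m_1|$ and that $\mathsf L=\log|m_1|$ is large.

*Codes.* The rational points of $Y^2Z+YZ^2=X^3-XZ^2$ form an infinite cyclic group with generator $\mathsf P=(0:0:1)$ (curve 37A1 in [20]). By the theory of the canonical height [21], there are $c,c_1>0$ such that primitive integer coordinates of $j\mathsf P$ satisfy

$$|\log(X^2+Y^2+Z^2)-cj^2|\le c_1.$$

A *code* of $j\in\mathbb Z$ consists of homogeneous coordinates $(X,Y,Z)$ of $j\mathsf P$ and numbers $a_1,a_2,a_3$ with $a_1X+a_2Y+a_3Z=1$. We write $h(j)=X^2+Y^2+Z^2$ for the code in use.

Every integer has an integer code, and the coordinates of an integer code are primitive. In a rational code, $(X,Y,Z)$ is $t$ times a primitive triple, where both $t$ and $1/t$ lie in $q^{-1}\mathbb Z$. Hence

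$$|\log h(j)-cj^2|\le c_1+2\log q\le3\mathsf L.\tag{9}$$

The graph of the group law is defined by multihomogeneous equations over $\mathbb Q$. Using auxiliary codes, we can therefore impose any fixed integer linear relation among coded integers exactly. The condition $j=\lambda$ consists of three linear equations whose coefficients are computable from $\lambda$.

*Approximate products.* We write $j_3\approx j_1j_2$ for the inequalities

$$C_0^{-1}\le\frac{h(j_1+j_2)\,h(j_3-1)}{h(j_1-j_2)\,h(j_3+1)}\le C_0,$$

where $C_0\ge\exp(4c_1)$ is a fixed integer. Integer codes satisfy them when $j_3=j_1j_2$. For rational codes, (9) shows that they imply $|j_3-j_1j_2|\le C_1\mathsf L$, with $C_1$ fixed.

*The system.* Impose $m_2^2-2m_1^2=1$. Introduce codes of $z_0,\dots,z_r,s$, and require

$$z_0=\lambda,\qquad h(z_1)\ge m_1^4,\qquad h(s)\ge m_1^{2b}\prod_{i=0}^rh(z_i),\tag{10}$$

where $b\ge\max\{3(r+2),\,(2e+2)cC_1\}$ is a fixed integer. Put $s_1=s$ and require $s_{i+1}\approx s\,s_i$ for $i\le e+1$. For each monomial of $U$, start from $s_{e+2}$ and multiply approximately by its variables, one at a time. Finally, require that the results, weighted by the coefficients of $U$, sum to zero.

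Property (i) is clear. For (ii), take any integer solution of the Pell equation, then a zero of $U$ with $z_0=\lambda$ and $z_1$ large, then $s$ large, and use exact products.

For (iii), (9) and (10) give

$$cz_1^2\ge\mathsf L,\qquad cs^2\ge b\mathsf L+c\sum_iz_i^2.$$

So $|z_1|\to\infty$, $|s|\to\infty$ and $|z_i|\le|s|$. Every approximate product has error at most $s^2/(2e+2)$. Summing the propagated errors gives

$$|s_{e+2}|\ge\tfrac12|s|^{e+2},\qquad|s_{e+2}\,U(z)|\lesssim|s|^{e+1}.$$

The integer $U(z)$ is therefore eventually zero, and $\lambda\notin\mathcal S$. ∎

To encode these equations in the form (7), we need an approximation lemma.

**Lemma 4.** *Let $W\subset K$ be a free $\mathbb Z$-module of rank $r\ge2$. For all large $Y$ and all real $|T|\le1$, there is $\mu\in W$ with $|\mu-T|\le Y^{2-r}$ and $|\sigma\mu|\le Y$ for every $\sigma\in\mathcal G$.*

Let $P\in\mathbb Z[m_1,\dots,m_d]$ have degree at most $e$ and satisfy Theorem 3(i). Let $P^h$ be its homogenization of degree $e$. Choose powers of two $n$ and $k_0$ such that

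$$n\ge71(d+3),\qquad k_0\ge50\max(n,e),\qquad k=nk_0\ \text{ is a power of }64.$$

Splitting the square roots that generate $K$ into two sets gives $K=K_0K_1$, with $[K_0:\mathbb Q]=k_0$ and $[K_1:\mathbb Q]=n$. Then $\mathcal G=\mathcal G_0\times\mathcal G_1$, where $\mathcal G_i=\operatorname{Gal}(K/K_i)$.

Let $b_0,\dots,b_{n-1}$ be any $\mathbb Q$-basis of $K_1$, with dual basis $b_l^*$. Write $\mathcal N$ for the norm from $K$ to $K_0$. For $0\le l\le d$, define the elements of $K_0$

$$\xi_l=\mathcal N(\nu)^2\operatorname{Tr}_{K/K_0}\Big(\frac{b_l\nu'}{\nu^2}\Big)=\sum_{h\in\mathcal G_0}h(b_l\nu')\prod_{h'\in\mathcal G_0\setminus\{h\}}(h'\nu)^2.$$

For $\gamma\in\mathcal G_1\setminus\{1\}$, the conjugates $\gamma\xi_l$ and $\gamma\mathcal N(\nu)$ are homogeneous polynomials in $\mathbf c$, of degrees $2n-1$ and $n$. The number $j=(k-1)/9-(2n-1)$ is an integer, and $9j\ge n-1$. As the polynomials $H_i$ we take

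$$\gamma\big(\xi_0^n-\mathcal N(\nu)^{2n-1}\big),\qquad\gamma P^h(\xi_0,\dots,\xi_d),\qquad(\gamma\xi_0)(\gamma'\xi_l)-(\gamma\xi_l)(\gamma'\xi_0),\tag{11}$$

$$(\sigma\nu)^j\big(\gamma\xi_2-\sqrt2\,\gamma\xi_1\big),\tag{12}$$

for all $\gamma,\gamma'\in\mathcal G_1\setminus\{1\}$, $\sigma\in\mathcal G\setminus\{1\}$ and $l\le d$. In (12), either sign of $\sqrt2$ may be fixed. The polynomials (11) will enforce the equation, and (12) will control denominators.

**Theorem 4.** *For these polynomials and every choice of the bases:*

*(a) if a sequence satisfies (7), then $P$ has rational zeros with $|m_1|\to\infty$ and denominator at most $|m_1|$;*

*(b) if $P$ has integer zeros with $|m_1|\to\infty$, then some sequence satisfies (7).*

*Proof.* (a) Along the sequence, $\nu\asymp\omega^{3/4}$, $\nu'\asymp\omega^{5/6}$ and $\mathbf c\to0$. Let $\zeta\in K_0$ be one of

$$\xi_0^n-\mathcal N(\nu)^{2n-1},\qquad P^h(\xi),\qquad\xi_0\,\gamma\xi_l-\xi_l\,\gamma\xi_0\quad(\gamma\in\mathcal G_1).$$

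By (11), all but at most two of its $k_0$ conjugates are $o(\omega^{-1/12})$. The others are $O(\omega^{2\max(n,e)})$. Since $(k_0-2)/12\ge4\max(n,e)$, the norm of $\zeta$ tends to zero. A fixed integer multiple of $\zeta$ is an algebraic integer, so eventually $\zeta=0$.

As $\nu\ne0$, it follows that $\xi_0\ne0$. The ratios $m_l=\xi_l/\xi_0$ are fixed by $\mathcal G_1$, hence rational, and $P(m)=0$.

Let $q$ be the denominator of $m$, and let $\mathrm{Nm}$ be the norm from $K$ to $\mathbb Q$. Note that $|\mathrm{Nm}\,\nu|\gtrsim1$. The number $1/q$ is an integer combination of $1,m_1,\dots,m_d$, so $\xi_0/q$ is an integer combination of the $\xi_l$. Its norm from $K_0$ to $\mathbb Q$ is thus bounded away from zero. Together with $\xi_0^n=\mathcal N(\nu)^{2n-1}$, this gives

$$q^{k_0}\lesssim|\mathrm{Nm}\,\nu|^2.\tag{13}$$

Put

$$\delta=\max_{\sigma\ne1}|\sigma\nu|,\qquad\delta_1=\max_{\gamma\in\mathcal G_1\setminus\{1\}}|\gamma\mathcal N(\nu)|^{1/n}\le\delta.$$

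The second factor in (12) equals $(m_2-\sqrt2m_1)\gamma\xi_0$, and the Pell equation gives $|m_2-\sqrt2m_1|\gtrsim(1+|m_1|)^{-1}$. Hence

$$\delta^j\delta_1^{2n-1}=o\big((1+|m_1|)\,\omega^{-1/12}\big).$$

Since $9(j+2n-1)=k-1$ and $9j\ge n-1$,

$$|\mathrm{Nm}\,\nu|\le\nu\,\delta^{n-1}\delta_1^{k-n}\le\nu\,\big(\delta^j\delta_1^{2n-1}\big)^9=o\big((1+|m_1|)^9\big).$$

This forces $|m_1|\to\infty$. By (13), eventually $q\le|m_1|$.

(b) Choose the signs of $m_2$ so that $m_2-\sqrt2m_1\to0$ along the given zeros. For the moment fix one zero $m$, and set $m_0=1$.

By Dirichlet's theorem, the logarithmic image of the units of $K$ is a full lattice in the trace-zero hyperplane. So there are units $\eta\to+\infty$ with $|\sigma\eta|\asymp\eta^{-1/(k-1)}$ for $\sigma\ne1$. Put $R=\eta^n$. Then $|\mathcal N(\eta)|\to\infty$, and

$$|\sigma R|\asymp|\gamma\mathcal N(\eta)|\asymp R^{-1/(k-1)}\qquad(\sigma\ne1,\ \gamma\in\mathcal G_1\setminus\{1\}).\tag{14}$$

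Fix an integer $q_0\ge1$, independent of $m$, such that $\Lambda$ contains $q_0\mathcal O_K$ and every $q_0b_l^*\mathcal O_K$. Here $\mathcal O$ denotes the ring of integers. Let $W=\sum_{l>d}\mathcal O_{K_0}b_l^*$. For $\mu\in W$, define

$$\nu=q_0R,\qquad\mu_0=\frac1{q_0\mathcal N(\eta)}\sum_{l=0}^dm_lb_l^*,\qquad\nu'=\nu^2(\mu_0+\mu).$$

Then $\nu,\nu'\in\Lambda$. Whatever $\mu$ is,

$$\mathcal N(\nu)=(q_0\mathcal N(\eta))^n,\qquad\xi_l=m_l\,(q_0\mathcal N(\eta))^{2n-1}.$$

So (11) vanishes. By (14), the modulus of (12) is at most $C|m_2-\sqrt2m_1|R^{-1/9}$, with $C$ independent of $m$.

We now use $\mu$ to match both phases at one frequency. Define $\omega_1\asymp R^{4/3}$ by $\Phi_4(\omega_1)=2\pi\nu$, and put $\phi=\Phi_6(\omega_1)/2\pi\asymp R^{10/9}$. The rank $r=(n-d-1)k_0$ of $W$ satisfies $r-2\ge\frac{70}{71}k$. Apply Lemma 4 with

$$Y=R^{71/(36(k-1))},\qquad T=\phi/\nu^2-\mu_0\to0.$$

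For large $R$ all conjugates of $\mu_0$ are at most $Y$, by (14). We obtain

$$|\nu'-\phi|\lesssim R^{2-70/36}=R^{1/18},\qquad|\sigma\nu'|\lesssim R^{-1/(36(k-1))}\quad(\sigma\ne1).$$

Define $\omega$ by $\Phi_6(\omega)=2\pi\nu'$. Then $\omega\asymp\omega_1$. Since $\Phi_4'/\Phi_6'\asymp\omega^{-1/12}\asymp R^{-1/9}$, we have

$$|\Phi_4(\omega)-2\pi\nu|\lesssim R^{-1/18}.$$

Thus $\Delta\lesssim R^{-1/(36(k-1))}$, and $\omega^{1/12}\Delta^{4k}\to0$ as $R\to\infty$. Taking $R$ large enough for each successive zero $m$ gives (7). ∎

## VI. MAIN RESULT

**Theorem 5.** *For every $\Sigma^0_2$ set $\mathcal S\subset\mathbb N$ there exist $\beta$, matrices $A_0,A_1,A_2\in\mathbb Q^{\beta\times\beta}[x]$ of degree at most $12$, a rational matrix $T\succ0$, and a computable sequence $F_\lambda\in\mathbb Q^{2\beta\times4\beta}$ such that system (1), with $\alpha=2$ and $F=F_\lambda$, has the following properties.*

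*(i) For every $\lambda$ it is well-posed, $\int_0^1w^TTw\,dx$ is nonincreasing along solutions, and every solution tends to zero in $\mathcal L_2$.*

*(ii) It is exponentially stable if and only if $\lambda\in\mathcal S$.*

*The matrix $A_2$ is invertible on $(0,1)$ and vanishes at both ends. The boundary conditions involve only $w(0)$ and $w(1)$.*

*In particular, exponential stability of well-posed systems (1) is $\Sigma^0_2$-complete, already for $\alpha=2$.*

*Proof.* Take the polynomials $P_\lambda$ of Theorem 3. Their degree and number of variables are bounded, so the field and the bases in Theorem 4 can be chosen independently of $\lambda$. Theorem 2, applied to (11) and (12), gives networks over $K$ in which only the boundary coupling $Q$ depends on $\lambda$. By Theorems 2–4, the $\lambda$-th network is exponentially stable exactly when $\lambda\in\mathcal S$.

Applying $\sigma\in\mathcal G$ to the coefficients replaces the bases $\theta_j,b_l$ by $\sigma\theta_j,\sigma b_l$ and may change the sign of $\sqrt2$. The same equivalence therefore holds for each conjugate network, and hence for the direct sum of all $k$ conjugates.

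This direct sum becomes rational after a constant change of variables. Let $\Omega=(\sigma\theta_j)_{\sigma,j}$. For $c\in K$, the matrix $\Omega^{-1}\operatorname{diag}(\sigma c)\,\Omega$ represents multiplication by $c$ in the basis $\theta_j$, so it is rational. Transform the $k$ copies of each scalar unknown, equation and boundary condition in this way. The energy weight $\theta/2$ of a line becomes the rational positive definite matrix $\frac12(\operatorname{Tr}(\theta\theta_i\theta_j))_{i,j}$. These blocks form $T$.

Property (i) holds for all networks, and the structural statements follow from (3). Choosing $\mathcal S$ complete and using Theorem 1 proves the last assertion. ∎

### A. Consequences for computation

Fix the family of Theorem 5 for a $\Sigma^0_2$-complete set $\mathcal S$.

**Corollary 1.** *Every algorithm that certifies only exponentially stable systems fails to certify infinitely many exponentially stable members of this family, even with unlimited running time. The same holds for algorithms that certify the absence of exponential stability.*

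*Proof.* The certified indices form an r.e. set. Neither $\mathcal S$ nor its complement differs from an r.e. set by finitely many elements. ∎

Feasibility of an SDP with rational data is decidable, by the Tarski–Seidenberg theorem. The corollary thus applies to every sound, computably generated hierarchy of such programs, whatever Lyapunov functionals, slack terms and degrees it uses.

A prescribed stability margin does not remove the obstruction.

**Corollary 2.** *No algorithm, given a well-posed system (1) with $\alpha=2$ whose growth bound is either at most $-1$ or equal to $1$, decides which case holds. Hence none approximates the growth bound of all such systems to within a fixed additive error.*

*Proof.* Let $\mathcal A_\lambda$ be the generators of the family, and consider $j\mathcal A_\lambda+1$ for $j=1,2,\dots$. If $\lambda\notin\mathcal S$, every one of these has growth bound $1$. If $\lambda\in\mathcal S$, the growth bound is at most $-1$ for large $j$.

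Run the supposed algorithm on all $j$ in parallel. Some run reports the first case exactly when $\lambda\in\mathcal S$. This would make $\mathcal S$ r.e., a contradiction. The second statement follows by rescaling time. ∎

## VII. CONCLUSION

Exponential stability of well-posed linear 1-D PDE systems with rational polynomial data is $\Sigma^0_2$-complete. A necessary and sufficient SDP test for the whole class of [1] therefore cannot exist, even at second order and when a constant dissipative energy is known. Any converse theorem must restrict the class.

Our systems have a very large number of components, and their leading coefficient degenerates at the endpoints. The result does not settle the first-order case, or the second-order case with $A_2$ invertible on $[0,1]$.

## APPENDIX

*Proof of Lemma 1.* Let $\chi_s$ be the flow of the vector field $a/\theta$ on $[0,1]$. It fixes both endpoints. Since $|a'|\le1/16$,

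$$e^{-|s|/16}\le\partial_x\chi_s\le e^{|s|/16},\qquad|\partial_x^2\chi_s|\lesssim e^{|s|/8}.$$

Consequently the operators

$$I_\pm f=\int_0^\infty e^{-s}f\circ\chi_{\mp s}\,ds$$

are bounded on $\mathcal L_2$, $\mathcal H^1$ and $\mathcal H^2$, and they preserve end values. Differentiating $e^{-s}f\circ\chi_{\mp s}$ in $s$ shows that $I_\pm$ inverts $1\pm aD$. So $\mathcal D$ is parameterized by the pairs $V,Z\in\mathcal H^1$ with $V(1)=Z(1)$, through $v=I_+V$ and $z=I_-Z$.

Approximating $V,Z$ in $\mathcal H^1$ by polynomials with the same end values proves the first part of (i). If $Lw\in\mathcal H^1$, then (3) gives $V,Z\in\mathcal H^2$, and hence $w\in\mathcal H^2$.

For (ii), integration by parts gives

$$\operatorname{Re}\int_0^1(\bar vZ'+\bar zV')\,dx=\operatorname{Re}\,[\bar vz]_0^1.$$

Combine this with $4\operatorname{Re}\bar vz=|v+z|^2-|v-z|^2$.

For (iii), consider the map

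$$(V,Z)\mapsto\big((s-L)w,\ v(1)-z(1),\ u-\mathcal Ky\big),$$

defined on $\mathcal H^1\times\mathcal H^1$ for each line. It is a compact perturbation of the isomorphism $(V,Z)\mapsto(DZ,DV,V(0),Z(0))$, so it is Fredholm of index zero. On its kernel, (4) summed over the lines gives

$$2\operatorname{Re}s\,\|w\|^2+\sum\mathfrak d(w)\le0.$$

Hence $w=0$, and the map is an isomorphism. ∎

*Proof of Lemma 2.* Put $r=\omega a(x)$ and $\varrho=(1+r)^{1/2}$. Because $p>2$,

$$\int_0^1\varrho^{-1}dx\asymp\omega^{-1/p}.\tag{15}$$

We have $\kappa^2(1+r^2\kappa^2)=1$ and $\kappa\asymp\varrho^{-1}$. Also

$$\frac{d}{dr}(r\kappa)=\frac1{\kappa(1+2r^2\kappa^2)}\asymp\varrho^{-1}.$$

With (15), these give the estimates for $\Phi_p$ and $\Phi_p'$.

*First-order form.* Let $(i\omega-L)w=g$, and set $Y=(\varrho^{-1/2}V,\varrho^{-1/2}Z,\varrho^{1/2}v,\varrho^{1/2}z)$. On $(0,1)$,

$$Y'=\frac{\theta\omega}{\varrho}N(r)Y+\frac{r'}{4(1+r)}\,\Xi Y+h,\qquad N=\begin{pmatrix}0&0&0&-i\\0&0&-i&0\\\varrho^2/r&0&-\varrho/r&0\\0&-\varrho^2/r&0&\varrho/r\end{pmatrix},$$

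where $\Xi=\operatorname{diag}(-1,-1,1,1)$. Since $a/\varrho\le\omega^{-1/2}$, the remainder satisfies $|h|\lesssim\omega^{-1/2}|Y|+\varrho^{-1/2}|g|$.

The eigenvalues of $N$ are $\varrho\zeta_l$, where

$$(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=\Big(-i\kappa,\ i\kappa,\ -\frac1{r\kappa},\ \frac1{r\kappa}\Big).$$

The eigenvalues $\varrho\zeta_l$ are uniformly separated. For $\zeta=\zeta_1,\zeta_2,\zeta_3$ and for $\zeta=\zeta_4$, respectively, eigenvectors are

$$\Big(\frac{1+r\zeta}{\varrho},\ \frac{-i}{\varrho\zeta},\ 1,\ i\zeta(1+r\zeta)\Big),\qquad\Big(\frac{-i}{\varrho\zeta},\ \frac{1-r\zeta}{\varrho},\ i\zeta(1-r\zeta),\ 1\Big).$$

Let $\Pi(r)$ have these four columns. Since $\kappa=1+O(r^2)$, the matrix $\Pi$ is analytic on $[0,\infty)$. Its columns at $r=0$ are

$$(1,1,1,1),\quad(1,-1,1,-1),\quad(0,0,1,0),\quad(0,0,0,1).\tag{16}$$

At infinity, $N$ and $\Pi$ are analytic in $r^{-1/2}$, and $N(\infty)$ has the distinct eigenvalues $\pm1,\pm i$. Thus $\Pi$ and $\Pi^{-1}$ are bounded.

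*Diagonalization.* Say that a smooth function on $[0,\infty)$ has *order* $m$ if it is $O((1+r)^m)$ and its derivative is $O((1+r)^{m-1})$. In the coordinates $\Pi^{-1}Y$, the coupling term is $r'E(r)$, where

$$E=\frac{\Pi^{-1}\Xi\Pi}{4(1+r)}-\Pi^{-1}\partial_r\Pi$$

has order $-1$. The matrices $\Xi$ and $N(\infty)$ anticommute, so $\Xi$ exchanges eigenspaces of opposite eigenvalues at infinity. The diagonal of $E$ is therefore $O(r^{-3/2})$, and is integrable. Multiplying the $l$-th column of $\Pi$ by $\exp\int_0^rE_{ll}$ removes this diagonal. It preserves (16), the boundedness of $\Pi^{\pm1}$ and the order of $E$.

Define a matrix $X$ by $X_{ll}=0$ and

$$X_{lm}=-\frac{a'E_{lm}}{\theta(\zeta_l-\zeta_m)}\qquad(l\ne m).$$

It equals $a'$ times a matrix of order $-1/2$, and it vanishes at both ends. For $p\ge4$, the functions $a'/a^{1/2}$, $a''/a^{1/2}$ and $(a')^2/a^{3/2}$ are bounded. Using $\varrho\ge(\omega a)^{1/2}$, we get

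$$|X|+|X'|+|r'EX|\lesssim\frac{|a'|+|a''|}{\varrho}+\frac{\omega(a')^2}{\varrho^3}\lesssim\omega^{-1/2}.$$

The matrix $X$ satisfies $\theta\omega[\operatorname{diag}(\zeta_l),X]+r'E=0$. For large $\omega$, the substitution $Y=\Pi(I+X)U$ therefore gives

$$U_l'=\theta\omega\zeta_lU_l+\tilde h_l,\qquad|\tilde h|\lesssim\omega^{-1/2}|U|+\varrho^{-1/2}|g|.\tag{17}$$

*Estimates.* The function $U$ is continuous on $[0,1]$, and $Y=(v,z,v,z)$ at both ends. By (16),

$$U_1(0)=u,\qquad U_1(1)=y,\qquad U_2(1)=U_3(0)=U_4(1)=0.$$

Integrate (17) from the left for $U_1,U_3$ and from the right for $U_2,U_4$, starting at interior points that tend to the ends. All integrating factors have modulus at most one. With (15) and the Cauchy–Schwarz inequality,

$$\sup|U|\lesssim|u|+\omega^{-1/(2p)}\|g\|,\qquad\|w\|\lesssim\omega^{-1/(2p)}\sup|U|.$$

This proves the upper bounds for $\mathcal R$, $\psi$ and $\varphi$.

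For $g=0$ and $u=1$, the same integration gives

$$U(x)=\Big(\exp\Big(-i\theta\omega\int_0^x\kappa\Big),0,0,0\Big)+O(\omega^{-1/2}).$$

The formula for $S$ follows. The third entry of the first column of $\Pi$ is bounded away from zero. So $|v|\asymp\varrho^{-1/2}$, and $\|\varphi\|^2\asymp\omega^{-1/p}$.

Finally, polarize (4) and apply it to $\mathcal R\varphi$ and $\varphi$. This gives

$$\psi(\varphi)\bar S=\|\varphi\|^2-\mathfrak d(\mathcal R\varphi,\varphi).$$

By (4) again,

$$\mathfrak d(\varphi)=1-|S|^2\to0,\qquad\mathfrak d(\mathcal R\varphi)\le2\|\varphi\|\,\|\mathcal R\varphi\|\lesssim\omega^{-2/p}.$$

The Cauchy–Schwarz inequality for $\mathfrak d$ shows that $\mathfrak d(\mathcal R\varphi,\varphi)=o(\omega^{-1/p})$. Hence $|\psi(\varphi)|\asymp\omega^{-1/p}$. ∎

*Proof of Lemma 4.* Let $w_1,\dots,w_r$ be a basis of $W$, and put $\ell(z)=\sum z_iw_i$. The $w_i$ are real algebraic numbers that are linearly independent over $\mathbb Q$. Schmidt's theorem [22] states that, for each $\epsilon>0$,

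$$|\ell(z)|\gtrsim|z|^{1-r-\epsilon}\qquad\text{for all }z\in\mathbb Z^r\setminus\{0\}.$$

The convex body $\mathcal C=\{z\in\mathbb R^r:|z|\le Y_1,\ |\ell(z)|\le Y_1^{1-r}\}$ has volume $\asymp1$. By the displayed bound, its first successive minimum is $\gtrsim Y_1^{-\epsilon/r}$. By Minkowski's second theorem, its last minimum is then $\lesssim Y_1^\epsilon$. Rounding coordinates in a basis of vectors attaining the minima shows that every translate of $CY_1^\epsilon\mathcal C$ contains an integer point, for a suitable constant $C$.

Translate by a bounded vector on which $\ell$ equals $T$. We obtain $z\in\mathbb Z^r$ with

$$|z|\lesssim Y_1^{1+\epsilon},\qquad|\ell(z)-T|\lesssim Y_1^{1-r+\epsilon}.$$

Take $Y_1=Y^{1/(1+2\epsilon)}$ with $\epsilon$ small, and put $\mu=\ell(z)$. ∎
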